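# Lifetime of a Failed Recall in the Noisy $n$-Body Hopfield Model at Small Load

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense associative memory started outside its attraction basin loses its overlap with the cued pattern. We ask how long this failure lasts and how it ends. We treat the parallel dynamics of the $n$-body Hopfield model, which has no self-coupling terms. We assume $n\ge4$, a number $\alpha N^{n-1}$ of patterns with $\alpha$ small, and a fixed but arbitrarily weak noise in the thresholds and outputs. We prove that the failure is transient: with high probability the network stays away from all patterns for $\exp[(\kappa_n+o(1))a^2N]$ steps and then recalls a single one. Here $a\propto\alpha^{1/(2n-4)}$ is the overlap at the edge of the basin, $\kappa_n$ is given by a scalar variational problem, and $o(1)$ vanishes when $N\to\infty$ and then $\alpha\to0$. The coefficient in this law stays finite as the noise tends to zero. The proof does not use detailed balance. It shows that one update acts almost like a bijection on the states visited after a failure, so that weak noise repeatedly erases the past.

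## 1 Introduction

### 1.1 Background

Dense associative memory (Krotov & Hopfield, 2016) and the $n$-body Hopfield model (Gardner, 1987; Abbott & Arian, 1987) store on the order of $N^{n-1}$ patterns in $N$ units. Mimura et al. (2025) studied the parallel dynamics of both models by generating functional analysis (GFA). In their description, a cue that is too weak leads to a state of zero overlap.

What happens afterwards? For $n=2$, noiseless parallel dynamics ends in a cycle of length at most two (Goles & Olivos, 1980). For $n\ge3$, Mimura et al. point out that detailed balance fails, so no Gibbs measure describes the long-time behavior. The network might settle in a spurious state, keep wandering, or find a pattern by itself. GFA cannot decide between these outcomes, because it holds the number of steps fixed as $N\to\infty$.

### 1.2 Contributions

All results concern the $n$-body model with $n\ge4$ and a fixed positive noise level.

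- **Outcome of a failed recall.** At small load, the network eventually recalls a single stored pattern. Neither a spurious state nor a mixture of patterns holds it.
- **Sharp lifetime.** We prove upper and lower bounds on the exponentially long waiting time. Their exponents agree in the small-load limit.
- **Persistence at every load.** For any $\alpha>0$, a network started uniformly at random keeps all overlaps small for an exponentially long time.
- **A method for long times.** We bound the number of preimages of a state and combine this bound with hypercontractivity. Estimates for a bounded number of steps can then be reused exponentially often with the same patterns.

### 1.3 Related Works

The closest works are Mimura et al. (2025) and Sumikawa & Kabashima (2026), who develop the dynamical mean-field theory of the $n$-body model. Clark (2025) studies transient retrieval, and Rooke et al. (2026) identify zero overlap as a failure mode of higher-order networks. Dandi et al. (2026) prove mean-field equations for general first-order methods. These mean-field descriptions concern times that do not grow with $N$.

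Longer times have been reached in related tensor problems. Ben Arous et al. (2020) bound exit times from below for reversible Langevin dynamics, started from a Gibbs measure in a free-energy well. Wu & Zhou (2023) prove polynomial lower bounds for tensor power iteration. Exponentially long transients have been observed numerically in asymmetric networks (Crisanti et al., 1993). We know of no earlier result giving the lifetime or the outcome of a failed recall at load $N^{n-1}$.

Several ingredients are borrowed. That a bijection followed by noise forgets its input is due to Aharonov et al. (1996); see also Taati (2021). We also use Lindeberg replacement (Chatterjee, 2006), sequential Gaussian conditioning (Bolthausen, 2014), and the action and renewal scheme of Freidlin & Wentzell (1984).

## 2 Preliminaries

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $|x|_1=\sum_i|x_i|$, and $q(x,y)=x\cdot y/N$. Scalar functions and powers act on vectors entrywise. For a measure $\pi$, a kernel $K$ and a function $f$, we use the usual notation $\pi(f)$, $\pi K$ and $Kf$.

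Constants $C,c>0$ depend only on $n$ and the noise level, unless stated otherwise. The constant in $O_\alpha(\cdot)$ may also depend on $\alpha$. We take $\alpha$ small and then $N$ large, and $o(1)$ vanishes when $N\to\infty$ and then $\alpha\to0$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$.

### 2.2 The $n$-Body Hopfield Model

Let $n\ge4$, $p=n-1$ and $M=\lfloor\alpha N^p\rfloor$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^N$. The local field at a state $x$, normalized to unit variance, is
$$
u(x)=\sum_{\mu=1}^MY(x;\xi^\mu),\qquad
Y_i(x;\xi)=\frac{\xi_i}{\sqrt{M\binom{N-1}{p}}}\sum_{S\not\ni i,\ |S|=p}\ \prod_{j\in S}\xi_jx_j .
$$
Fix a noise level $\eta\in(0,1/2)$. The state $h_t\in\{\pm1\}^N$ evolves by
$$
h_{t+1,i}=\zeta_{t,i}\,\operatorname{sgn}\big(u_i(h_t)+\theta_{t,i}\big).\tag{1}
$$
The thresholds $\theta_{t,i}$ have law $\mathcal N(0,\eta^2)$, and the signs $\zeta_{t,i}$ equal $-1$ with probability $\eta$. All are independent. Setting $\eta=0$ gives the $n$-body update rule of Mimura et al. As in their work, the entries of $h_0$ are independent given the patterns, with means $m^{(0)}\xi^1_i$.

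The overlaps are $m_\mu(x)=q(x,\xi^\mu)$. Put
$$
\sigma=\sqrt{p!\,\alpha},\qquad \varphi(v)=(1-2\eta)\operatorname{erf}\frac{v}{\sqrt{2(1+\eta^2)}},\qquad \gamma=\varphi'(0).
$$
If the retarded self-interaction is neglected, GFA gives the recursion $m\mapsto\varphi(m^p/\sigma)$. As $\alpha\to0$, its positive unstable fixed point is asymptotic to
$$
a=(\sigma/\gamma)^{1/(p-1)}=\left(\frac{\pi(1+\eta^2)(n-1)!\,\alpha}{2(1-2\eta)^2}\right)^{\frac1{2n-4}}.\tag{2}
$$
In the variables $z_\mu(x)=m_\mu(x)/a$, the recursion tends to $z\mapsto z^p$. The least action needed to drive this map from $0$ to $1$ is
$$
\kappa=\kappa_n=\inf\Big\{\tfrac12\psi_0^2+\tfrac12\sum_{t=1}^{k}(\psi_t-\psi_{t-1}^p)^2\ :\ k\ge0,\ \psi_t\ge0,\ \psi_k\ge1\Big\}.\tag{3}
$$
A single jump gives $\kappa\le1/2$. Perturbations of size at most $1/4$ never carry the path above $1/2$, so $\kappa\ge1/32$.

### 2.3 Outline of the Method

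Over a bounded number of steps from a uniform state, the overlaps follow $z\mapsto z^p$ with fluctuations of variance about $1/(a^2N)$. An escape therefore has probability about $e^{-\kappa a^2N}$. This estimate cannot simply be repeated, because the state at a late time depends on all the patterns.

We show that the update hardly concentrates probability on the states visited after a failure, while the output noise spreads probability out. Hence, after a short stretch without large fluctuations, the short-time estimates apply again, whatever happened earlier.

## 3 Analysis

We use the scales
$$
\ell=a^2N,\qquad L=\log(1/a),\qquad d=L^{-2},\qquad s_0=\lceil L^2\rceil,\qquad s=\lceil L^8\rceil .
$$
Only $\ell$ depends on $N$.

### 3.1 Path Probability

Let $r=\sqrt{1-2\eta}$. We split one update as $h_t\to y_t\to h_{t+1}$, with the kernels $K(x,y)=K(y\mid u(x))$ and $T$ given by
$$
K(y\mid u)=\prod_i\frac{1+ry_i\operatorname{erf}(u_i/(\sqrt2\eta))}{2},\qquad T(y,h)=\prod_i\frac{1+ry_ih_i}{2}.
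$$
The pair $(h_t,y_t)$ is called *step $t$*.

Pattern $\mu$ is *condensed* at $x$ if $|m_\mu(x)|>a^4$. An index set $J$ with $|J|\le a^{-10}$ is *typical* if the empirical distribution of $(\xi_i^\mu)_{\mu\in J}$, $i\le N$, is within $N^{-1/3}$ of uniform in total variation. By Hoeffding's inequality, w.h.p. all such sets are typical, and we work on this event. The Gram matrix of a typical set, divided by $N$, tends to the identity. Thus $\sum_{\mu\in J}m_\mu(v)^2\le2|v|^2/N$ for all $v\in\mathbb R^N$, and at most $2a^{-8}$ patterns are condensed at any state. There are only polynomially many sets $J$.

Let $W$ be the centered Gaussian field with the same covariance as $u$. The *reference model* for $J$ has local field $b(x)+W(x)$, where
$$
b(x)=\sum_{\mu\in J}\beta_\mu(x)\xi^\mu,\qquad \beta_\mu(x)=m_\mu(x)^p/\sigma=a\,z_\mu(x)^p/\gamma .
$$

**Lemma 1.** *Let $k\le1/a$ and $|J|\le a^{-10}$. Let $(x_j,y_j)_{j\le k}$ be pairs of states, and let $\mathcal X$ be a set of at most $3/a$ states containing every $x_j$. Uniformly in these data,*
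$$
\mathbb E\Big[\prod_jK(x_j,y_j);\ \text{no }\mu\notin J\text{ is condensed on }\mathcal X\ \Big|\ (\xi^\mu)_{\mu\in J}\Big]
=e^{O_\alpha(1)}\,\mathbb E_W\prod_jK\big(y_j\mid b(x_j)+W(x_j)\big).
$$
*Moreover, w.h.p. the part $\tilde u(x)$ of $u(x)$ due to non-condensed patterns satisfies $|\tilde u(x)|_1\le CN$ for all $x$.*

The proof is given in Appendix A.

### 3.2 Preimages of a State

For $v\in\mathbb R^M$ with at most one nonzero entry, let $\pi_v$ be the product measure on states with mean $a\sum_\mu v_\mu\xi^\mu$. Thus $\pi_0$ is uniform. For fixed patterns, $P_v$ denotes the law of the chain started from $\pi_v$. Let $\Omega$ be the set of such vectors $\omega$ with $\omega^p=\omega$. It consists of $0$ and the points on the edges of the basins. Finally, let $\hat z(x)$ be $z(x)$ with its non-condensed entries replaced by zero.

**Definition 1.** A pair $(x,y)$ is *tame* if $|\hat z(x)|\le L$, $|q(x,y)|\le La$ and $\max_\mu|z_\mu(y)|\le L$. It is *$\omega$-quiet* if, in addition, $|\hat z(x)-\omega|\le d$ and $|q(x,y)|\le da$.

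**Lemma 2.** *W.h.p. there is a set $\mathcal B$ of pairs with*
$$
\sum_{(x,y)\in\mathcal B}\pi_0(x)K(x,y)\le e^{-a^{1.9}N}
$$
*and the following property. Let $K_*$ and $K_\omega$ be the restrictions of $K$ to the tame pairs and the $\omega$-quiet pairs outside $\mathcal B$, respectively. Then, pointwise,*
$$
\pi_0K_*\le e^{L^C\ell}\,\pi_0,\qquad \pi_\omega K_\omega\le e^{C\ell/L}\,\pi_{\omega/r}\quad(\omega\in\Omega).
$$

The proof is given in Appendix B. For $\omega=0$, the lemma says that the quiet preimages of any state have total weight at most $e^{o(\ell)}$. This is the sense in which the update is almost a bijection.

If $|v|\le2$ and $(x,y)$ is tame, then $\pi_v(x)\le e^{CL\ell}\pi_0(x)$. Iterating the bound on $K_*$ up to the first visit to $\mathcal B$ gives
$$
P_v\big(\exists\,t\le s:\text{ steps }0,\dots,t\text{ are tame and step }t\text{ is in }\mathcal B\big)\le e^{L^C\ell-a^{1.9}N}\le e^{-L\ell}.\tag{4}
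$$

### 3.3 Renewals

A state is *high* if $\max_\mu|z_\mu(x)|\ge1-d$. The *capture set* is
$$
\mathcal R=\{x:\ \text{for some }\mu,\ |m_\mu(x)|\ge a^{5/8}\text{ and }|m_\nu(x)|\le La\text{ for all }\nu\ne\mu\},
$$
and $\tau$ is its hitting time. Every state of $\mathcal R$ is high.

**Definition 2.** A time $t\ge s_0$ is an *$\omega$-renewal* if steps $t-s_0,\dots,t-1$ are $\omega$-quiet and outside $\mathcal B$. The chain *stalls at $t$* if it neither visits $\mathcal R$ during $[t,t+s]$ nor has a renewal during $[t+s_0,t+s]$.

The next lemma says that a renewal erases the past.

**Lemma 3.** *On the event of Lemma 2, for every state $x$, every $\omega\in\Omega$ and every function $0\le f\le1$,*
$$
(K_\omega T)^{s_0}f(x)\le e^{o(\ell)}\,\pi_\omega(f)^{1-1/L}.\tag{5}
$$
*Fix $\varepsilon>0$. If $(K_\omega T)^{s_0}1(x)\ge e^{-\varepsilon\ell}$ and $\pi_\omega(A)\ge e^{-\varepsilon\ell}$, then*
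$$
(K_\omega T)^{s_0}1_A(x)\ge e^{-C\varepsilon\ell}.\tag{6}
$$

It remains to describe the first $s$ steps. Put $c_0=1/100$.

**Lemma 4.** *W.h.p. the following hold.*

*(a) $P_0(\text{a high state occurs in }[0,s])\le e^{-(\kappa-o(1))\ell}$ and $P_0(\text{stall at }0)\le e^{-(\kappa+c_0)\ell}$.*

*(b) For every nonzero $\omega\in\Omega$, $P_\omega(\text{stall at }0)\le e^{-c_0\ell}$ and $P_{(1+2d)\omega}(\tau\le s)\ge3/4$.*

*(c) For a given initial overlap $0\le m^{(0)}\le(1-2d)a$, the probability of a stall at $0$ or a high state in $[0,s]$ tends to zero as $N\to\infty$.*

**Lemma 5.** *W.h.p., $P_0(s_0\text{ is a }0\text{-renewal and }\tau\le s)\ge e^{-(\kappa+o(1))\ell}$.*

Lemmas 3–5 are proved in Appendices C–E. Lemma 5 needs a separate argument, because a lower bound on an average over the patterns does not give a lower bound for typical patterns.

## 4 Main Results

**Proposition 1.** *Fix $n\ge4$, $\eta\in(0,1/2)$ and $\varepsilon>0$. There exist $c,\alpha_0>0$, depending only on these, such that the following holds. Let $0<\alpha<\alpha_0$ and $0\le m^{(0)}\le(1-\varepsilon)a$. With probability tending to one as $N\to\infty$, over the patterns, the initial state and the noise, the dynamics (1) has both properties below.*

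*(i) For all $t\le\exp[(\kappa_n-\varepsilon)a^2N]$, we have $\max_\mu|m_\mu(h_t)|<a$.*

*(ii) There is one index $\mu$ such that, for all $t$ with $\exp[(\kappa_n+\varepsilon)a^2N]\le t\le e^{cN}$,*
$$
\big||m_\mu(h_t)|-(1-2\eta)\big|\le\varepsilon,\qquad \max_{\nu\ne\mu}|m_\nu(h_t)|\le\varepsilon .
$$

The proof is given in Appendix F. The value $1-2\eta$ is the overlap of a perfect recall subjected to the output noise. Since $c$ does not depend on $\alpha$, the recalled pattern is kept for much longer than it took to find. By (2), the time $t_{\rm rec}$ at which recall occurs satisfies, w.h.p.,
$$
\frac1N\log t_{\rm rec}=(\kappa_n+o(1))\left(\frac{\pi(1+\eta^2)(n-1)!\,\alpha}{2(1-2\eta)^2}\right)^{\frac1{n-2}}.\tag{7}
$$

## 5 Discussion

### 5.1 Mechanism of the Escape

For an escape driven by external noise, one expects the exponent to diverge as the noise vanishes. The coefficient in (7) instead has a finite limit as $\eta\to0$. In the proof, most of the fluctuation at small $\eta$ comes from the crosstalk of the other patterns, and the external noise serves to renew the state. The threshold $\alpha_0$ depends on $\eta$, so we obtain no statement at $\eta=0$.

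The cheapest escape can take several steps. For $n=4$, the path $(0.81,\,0.94,\,1)$ in (3) gives $\kappa_4<0.43$, whereas a single jump costs $1/2$. Letting the network run is therefore exponentially faster than drawing uniform states until one has an overlap above $a$.

### 5.2 Connection to Related Analyses

The lower bound on the lifetime extends to every load. It shows that the zero-overlap solution of GFA remains valid far beyond bounded times.

**Corollary 1.** *Fix $n\ge4$, $\eta\in(0,1/2)$, $\alpha>0$ and $\varepsilon>0$, and let $m^{(0)}=0$. For every sufficiently small $\bar a>0$, w.h.p. $\max_\mu|m_\mu(h_t)|<\bar a$ for all $t\le\exp[(\kappa_n-\varepsilon)\bar a^2N]$.*

The restriction on the model enters Lemma 2 as follows. States at a small overlap $q$ with a given state form a fraction of about $e^{-Nq^2/2}$ of all states. If their fields have correlation $R(q)$ with the field at the given state, the chance of producing the same output gains a factor whose logarithm is of order $NR(q)$. For $R(q)=q^{n-1}$ and $n\ge4$, this gain is negligible. For $n=3$ and weak noise, its exponent is about $2q^2/\pi$, which exceeds $q^2/2$.

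In the Krotov–Hopfield model, the covariance computed by Mimura et al. contains a constant or linear term in $q$, and the comparison again fails. Self-coupling terms change only a constant in the storage capacity, but they remove the mechanism used here. We make no claim about the lifetime in these cases.

## 6 Conclusion

For the noisy $n$-body Hopfield model with $n\ge4$ at small load, a failed recall is an exponentially long transient that ends in a single stored pattern. To leading order in the load, its exponent is the action (3) of the scalar overlap recursion. The noiseless dynamics, the case $n=3$, and the model with self-coupling terms remain open.

# Appendices

## A Proof of Lemma 1

**One pattern.** By Newton's identities, the $p$-th elementary symmetric polynomial of $N-1$ signs with sum $S$ is a fixed combination of terms $S^j(N-1)^l$ with $j+2l\le p$. Its leading term is $S^p/p!$. Consequently $Y_i(x;\xi^\mu)=\beta_\mu(x)\xi_i^\mu+O_\alpha(1/N)$, and
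$$
\sqrt M\,Y_i(x;\xi)=\xi_iA_0(X)+N^{-1/2}x_iA_1(X),\qquad X=\xi\cdot x/\sqrt N,\tag{8}
$$
where $A_0,A_1$ are polynomials of degree at most $p$ with bounded coefficients.

Let $q=q(x,x')$. Orthogonality of the monomials in $\xi$ shows that $\mathbb E\,u_i(x)u_j(x')$ equals $q^p+O(1/N)$ for $i=j$, and $pN^{-1}q^{p-1}x_i'x_j+O(N^{-2})$ otherwise. Hence, with an error in operator norm,
$$
\Sigma(x,x'):=\mathbb E\,W(x)W(x')^\top=q^pI+\frac pNq^{p-1}x'x^\top+O(1/N).\tag{9}
$$

**Replacement.** Let $F(v)=\exp\sum_{j\le k,\,i\le N}\phi_{ji}(v_{ji})$, where the first three derivatives of each $\phi_{ji}$ are bounded by $C$. The product $\prod_jK(y_j\mid v_j)$ and its translates have this form, because $r<1$ and $\eta>0$.

Fix $v$. Put $\lambda=\nabla\log F(v)$, $Y=(Y(x_j;\xi))_j$, and
$$
R=1\{\xi\text{ is not condensed on }\mathcal X\}\,F(v+Y)/F(v),\qquad \Delta=|\lambda\cdot Y|+|Y|+C|Y|^2 .
$$
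The variables $X_j=\xi\cdot x_j/\sqrt N$ and $X_j'=\xi\cdot\lambda_j/\sqrt N$ are uniformly sub-Gaussian. By (8),
$$
|Y(x_j;\xi)|\le C\sqrt{N/M}\,(1+|X_j|^p),
$$
and $|\lambda_j\cdot Y(x_j;\xi)|$ obeys the same bound multiplied by $1+|X'_j|$. Thus every fixed moment norm of $\Delta$ is $O_\alpha(\sqrt{N/M})$.

If $\xi$ is not condensed, then $\sqrt{N/M}\,|X_j|^{p-1}\le Ca^{4(p-1)}/\sigma\le Ca^6$. On that event $\Delta\le Ca^6\sum_j(1+X_j^2+X_j'^2)$. Since $k\le1/a$, Hölder's inequality bounds the expectation of $e^{8\Delta}$ on that event by a constant. The complementary event has exponentially small probability. Taylor expansion now gives, uniformly in $v$,
$$
\|R-1-\lambda\cdot Y\|_4=O_\alpha(N/M),\qquad \|\lambda\cdot Y\|_4=O_\alpha(\sqrt{N/M}),\tag{10}
$$
$$
\mathbb ER=1+\tfrac12\mathbb E\Big[(\lambda\cdot Y)^2+\sum_{j,i}\phi_{ji}''(v_{ji})Y_{ji}^2\Big]+O_\alpha\big((N/M)^{3/2}\big).
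$$

The last expansion also holds, without the indicator, for the Gaussian vector $M^{-1/2}(W(x_j))_j$, which has the same covariance as $Y$. Replace the patterns outside $J$, one at a time, by independent copies of this vector. The total error factor is $\exp O_\alpha(N^{3/2}M^{-1/2})=e^{O_\alpha(1)}$, since $p\ge3$. Adding the $|J|$ missing Gaussian terms, and replacing the fields of the patterns in $J$ by $b$, costs another bounded factor. This proves the first statement.

For the second, take $k=1$ and $\phi_i(v)=\sqrt{1+v^2}$. By (9), $\mathbb EF(W(x))\le e^{CN}$. Apply the replacement, Markov's inequality, and a union bound over $x$ and its condensed set. ∎

## B Proof of Lemma 2

Fix a typical $J$, and restrict all pattern-indexed vectors to $J$. Let the pairs $(x_j,y)$, $j\le k$, satisfy the tameness conditions for the patterns in $J$. The non-condensed entries contribute at most $2a$ to $\sum_\mu|z_\mu(x_j)|^p$, so $|\beta(x_j)|_1\le CL^pa$. We estimate
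$$
\Xi=2^{kN}\,\mathbb E_W\prod_jK\big(y\mid b(x_j)+W(x_j)\big).
$$

Let $Q=(q(x_j,x_l)^p)_{j,l}$, and suppose $|q(x_j,x_l)|\le\delta$ for $j\ne l$. By (9), the covariance $\Sigma$ of $(W(x_j))_j$ satisfies
$$
\Sigma\preceq\Big(Q+\frac{Ck}NI\Big)\otimes I+\bigoplus_j\frac pN\Big(x_jx_j^\top+\delta^2\sum_lx_lx_l^\top\Big).\tag{11}
$$
Indeed, at a test vector $(\lambda_j)_j$, the off-diagonal rank-one terms contribute at most $p\delta^2N^{-1}\sum_{j,l}(\lambda_j\cdot x_l)^2$.

In an upper bound for $\Xi$, we may replace $\Sigma$ by any $\Sigma'\succeq\Sigma$ at the price of a factor $\exp[\operatorname{tr}(\Sigma'-\Sigma)/2\eta^2]$. To see this, include the thresholds in the Gaussian vector. The ratio of the two Gaussian densities is then at most $[\det(\Sigma'+\eta^2I)/\det(\Sigma+\eta^2I)]^{1/2}$.

**Nearly orthogonal inputs.** Suppose $\delta\ge a^{0.9}$ and $k\delta\le a^{1/3}$. We claim that
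$$
\frac1N\log\Xi\le\sum_j\Big[\frac\gamma r\beta(x_j)\cdot m(y)-\frac{\gamma^2}{2r^2}|\beta(x_j)|^2+Cq(x_j,y)^2+Ck\delta^3\Big].\tag{12}
$$
Replace the first term in (11) by $(1+k\delta^3)I$. This costs $e^{Ck^2\delta^3N}$ and makes the $k$ fields independent. Put $\chi(v)=\log(1+\varphi(v)/r)$, and integrate out the isotropic part and the thresholds. Up to $e^{Ck\delta^3N}$, the factor for $x=x_j$ and $b=b(x)$ is
$$
\mathbb E\exp\sum_i\chi\Big(y_i\big(b_i+Gx_i+\textstyle\sum_lG_lx_{l,i}\big)\Big),
$$
with independent $G\sim\mathcal N(0,p/N)$ and $G_l\sim\mathcal N(0,p\delta^2/N)$. The first three derivatives of $\chi$ are bounded. The quantities $|\beta(x)|_1$, $|m_\mu(x)|$ and $|q(x_l,y)|$ are at most $\delta$.

First expand in the $G_l$. Each linear coefficient is at most $CN(\delta+|G|)$ in absolute value, and the remainder is at most $CN\sum_lG_l^2$. Integration over the $G_l$ therefore costs $O_\alpha(1)\exp[CNk\delta^2(\delta^2+G^2)]$.

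Next use $\chi(v+w)=\chi(v)+\chi(w)+\chi''(0)vw+O(|vw|(|v|+|w|))$ to obtain
$$
\sum_i\chi\big(y_i(b_i+Gx_i)\big)\le\sum_i\chi(y_ib_i)+\sum_i\chi(Gy_ix_i)+CN(\delta^2|G|+\delta G^2).
$$
Since $\chi(G)+\chi(-G)\le0$, the second sum on the right is at most $CN|G||q(x,y)|$. Integration over $G$ costs $O(1)\exp[CN(q(x,y)^2+\delta^4)]$. Finally, expand the first sum using $\chi'(0)=\gamma/r$ and $\chi''(0)=-\gamma^2/r^2$. This proves (12).

**Two inputs.** Let $k=2$ and $q=q(x_1,x_2)$. A fraction at most $e^{-NI(q)}$ of all states has overlap $q$ with $x_1$, where
$$
I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q)\ge\tfrac12q^2+\tfrac1{12}q^4 .
$$
We claim that
$$
e^{-NI(q)}\,\Xi\le e^{-cq^2N}\qquad\text{for }|q|>a^{0.9}.\tag{13}
$$
For $|q|\le a^{0.4}$, this follows from (12) with $\delta=|q|$.

For larger $|q|$, use (11) with $\delta=1$, which costs a bounded factor, and condition on the finite-rank part. Site $i$ then contributes $\Psi(y_i(v_i+b_i))$. Here $v_i\in\mathbb R^2$ is the finite-rank shift, $b_i=(b_i(x_1),b_i(x_2))$, and
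$$
\Psi(v)=\mathbb E\prod_{j=1,2}\big(1+r\operatorname{sgn}(w_j+v_j)\big)=1+rA(v)+r^2U(v)
$$
for a centered Gaussian pair $w$. The function $A$ is odd, $U$ is even, and $|U(0)|\le\frac2\pi\arcsin|q|^3$.

We have $\Psi(v)\Psi(-v)\le(1+r^2|U(0)|)^2$. This is immediate if $U(v)\le|U(0)|$. Otherwise,
$$
r^{-2}\big[\Psi(v)\Psi(-v)-\Psi(0)^2\big]=2\big(U(v)-U(0)\big)+r^2\big(U(v)^2-U(0)^2\big)-A(v)^2
$$
increases with $r$ when the law of $w$ is held fixed. It is nonpositive at $r=1$, because $\Psi/4$ is then the Gaussian measure of a translated quadrant, which is log-concave in the translation (Prékopa, 1973).

On each of the two sets of sites where $x_{1,i}x_{2,i}$ is constant, $v_i$ equals $x_{1,i}$ times a fixed vector. On each set, the two signs of $y_ix_{1,i}$ occur equally often up to an error $LaN$. Since $\log\Psi$ is bounded and Lipschitz, uniformly in $q$, pairing opposite signs gives
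$$
\Xi\le\big(1+r^2\tfrac2\pi\arcsin|q|^3\big)^Ne^{CL^paN}.
$$

It now suffices to show that
$$
1+\tfrac2\pi\arcsin q^3\le e^{I(q)}\qquad(0\le q\le1).\tag{14}
$$
Indeed, $r<1$, compactness and the expansion at $q=0$ then give a margin $cq^2$ in the exponent. This margin dominates $CL^pa$ when $|q|>a^{0.4}$.

For $q\le0.85$, convexity of $\arcsin$ gives
$$
\tfrac2\pi\arcsin q^3\le0.69\,q^3\le\tfrac12q^2+\tfrac5{24}q^4\le e^{I(q)}-1 .
$$
For $q\ge0.85$, put $x=(1-q)/2\le0.075$. Then
$$
\log2-I(q)\le x\log(e/x)\le\sqrt x\le\pi^{-1}\sqrt{2(1-q^3)}\le\pi^{-1}\arccos q^3 .
$$
So $e^{I(q)}\ge2(1-\pi^{-1}\arccos q^3)$, which is (14). This proves (13).

**The exceptional set.** Let $\mathcal B_0$ consist of the tame pairs $(x,y)$ with
$$
\sum_{x':\ |q(x,x')|>a^{0.9}}K(x',y)\,1\{(x',y)\text{ is tame}\}>e^{-L^2\ell}.
$$
By Lemma 1, summed over $J$, and (13), the expected mass of $\mathcal B_0$ under $\pi_0(x)K(x,y)$ is at most $e^{L^2\ell-ca^{1.8}N}$.

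For $\omega\in\Omega$, define
$$
D_\omega(y)=\sum_x\frac{\pi_\omega(x)K(x,y)}{\pi_{\omega/r}(y)}\,1\{(x,y)\text{ is }\omega\text{-quiet and outside }\mathcal B_0\}.
$$
Define $D_*$ like $D_0$, with "tame" in place of "$0$-quiet". On tame pairs $\pi_\omega(x)/\pi_{\omega/r}(y)\le e^{CL\ell}$. So in any of these sums $D$, the terms whose overlap with a given term exceeds $a^{0.9}$ in absolute value have total weight at most $1$. It follows that $(D(y)-k)_+^k$ is at most the total weight of the $k$-tuples with pairwise absolute overlaps at most $a^{0.9}$.

Take $k=\lceil a^{-1/5}\rceil$ and $\delta=a^{0.9}$. For tame pairs, the bracket in (12) is at most $L^Ca^2$. For $\omega$-quiet pairs, $|z(x)^p-\omega|_1\le Cd$, so the bracket equals
$$
\frac ar\,\omega\cdot m(y)-\frac{a^2}{2r^2}|\omega|^2+O(a^2/L)=\frac1N\log\big(2^N\pi_{\omega/r}(y)\big)+O(a^2/L).
$$
Condition on the pattern in the support of $\omega$, if there is one, and sum Lemma 1 over the sets $J$ containing it. This gives $\mathbb E(D(y)-k)_+^k\le e^{k\varkappa\ell}$, where $\varkappa=L^C$ for $D_*$ and $\varkappa=C/L$ for $D_\omega$.

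Let $\mathcal B$ consist of $\mathcal B_0$ and all pairs counted in one of these sums for which $D(y)>e^{2\varkappa\ell}$. The pointwise bounds of the lemma then hold by construction. The pairs added for $D_\omega$ have expected mass at most $2^ke^{-(k-2)\varkappa\ell}$ under $\pi_\omega(x)K(x,y)$, and likewise for $D_*$ under $\pi_0(x)K(x,y)$. On tame pairs $\pi_0(x)\le e^{CL\ell}\pi_\omega(x)$, and $|\Omega|\le2M+1$. Hence the expected mass of $\mathcal B$ is at most $e^{-2a^{1.9}N}$, and Markov's inequality finishes the proof. ∎

## C Proof of Lemma 3

Let $\pi$ be a product measure on $\{\pm1\}^N$ whose one-site probabilities lie in $[1/3,2/3]$. Let $S$ resample each coordinate from $\pi$, independently with probability $\rho>0$. We use two known facts, whose constants depend only on $\rho$.

- *Hypercontractivity* (Gross, 1975; Diaconis & Saloff-Coste, 1996). For all $\nu>1$, $\|Sf\|_{1+(1+c)(\nu-1)}\le\|f\|_\nu$, with norms taken under $\pi$.
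- *Reverse hypercontractivity* (Mossel et al., 2013). If $\pi(A),\pi(A')\ge\delta$, then $\pi(1_{A'}\,S1_A)\ge\delta^C$.

Take $\pi=\pi_\omega$ and $\rho=(1-r)/2$. Every entry of the one-site matrix $T_i$ of $T$ is at least $\rho$. Let $\Pi_i$ have both rows equal to the $i$-th marginal of $\pi$. Then $T'=\bigotimes_i\frac{T_i-\rho\Pi_i}{1-\rho}$ is a Markov kernel with $T=T'S$ and $\pi_{\omega/r}T'=\pi$. For $f\ge0$, Jensen's inequality and Lemma 2 give
$$
\|K_\omega T'f\|_\nu\le e^{C\ell/(L\nu)}\|f\|_\nu .
$$

Put $\nu_j=1+(1+c)^j/L$, so that $\sum_j1/\nu_j\le C\log L$. Alternating the last bound with hypercontractivity yields
$$
\|(K_\omega T)^{s_0}f\|_{\nu_{s_0}}\le e^{C\ell\log L/L}\|f\|_{\nu_0}.
$$
We have $\|\cdot\|_\infty\le3^{N/\nu}\|\cdot\|_\nu$ and $N/\nu_{s_0}=o(\ell)$. Also $\|f\|_{\nu_0}\le\pi(f)^{1-1/L}$ for $0\le f\le1$. This proves (5).

Let $\Lambda=(K_\omega T)^{s_0-1}K_\omega T'(x,\cdot)$. The same argument gives $\Lambda(A')\le e^{o(\ell)}\pi(A')^{1/2}$ for every $A'$. Choose $A'=\{\Lambda\ge\frac12e^{-\varepsilon\ell}\pi\}$. The total mass of $\Lambda$ is at least $e^{-\varepsilon\ell}$, so $\Lambda(A')\ge\frac12e^{-\varepsilon\ell}$ and hence $\pi(A')\ge e^{-3\varepsilon\ell}$. Therefore
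$$
\Lambda S(A)\ge\tfrac12e^{-\varepsilon\ell}\,\pi(1_{A'}\,S1_A)\ge e^{-C\varepsilon\ell},
$$
which is (6). ∎

## D Proof of Lemma 4

Fix a typical $J$ and run the reference model from $\pi_{\bar z}$, where $\bar z$ is supported on one index of $J$ and $|\bar z|\le2$. Pattern-indexed vectors are restricted to $J$, and $z_t=z(h_t)$.

**One step.** Call the path *separated at $t$* if $h_0,\dots,h_t$ have pairwise absolute overlaps at most $La$. Suppose this holds, and that $|W(h_{t'})|\le4\sqrt N$ for $t'<t$. Each state is determined by the earlier fields and by randomness independent of $W$. Given the past, $W(h_t)$ is therefore Gaussian and obeys the usual regression formulas.

By (9), the off-diagonal covariance blocks have norm at most $CL^2a^2$, and the covariance of the earlier fields is at least $I/2$. So the conditional mean has norm at most $CsL^2a^2\sqrt N$, and the conditional covariance is $I+pN^{-1}h_th_t^\top+O(sL^4a^4)$. On an enlarged probability space we can write
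$$
W(h_t)=\sqrt{1-a^{3.6}}\;w_t+G_th_t+v_t ,
$$
with conditionally independent terms. Here $w_t\sim\mathcal N(0,I)$ and $G_t\sim\mathcal N(0,p/N)$. The Gaussian vector $v_t$ has mean of norm at most $a^{1.8}\sqrt N$ and covariance at most $2a^{3.6}I$.

Given the past, $G_t$ and $v_t$, the pairs $(y_{t,i},h_{t+1,i})$ are independent over $i$. If $|v_t|\le5a^{1.8}\sqrt N$, their mean vectors satisfy
$$
\bar h_{t+1}=r\bar y_t,\qquad\big|\bar h_{t+1}-\varphi\big(b(h_t)+G_th_t\big)\big|\le Ca^{1.8}\sqrt N.\tag{15}
$$

**Fluctuations.** Put $g_0=z_0-\bar z$ and $g_{t+1}=z(h_{t+1}-\bar h_{t+1})$, with $g_{t+1}=0$ once the conditions above fail. By Hoeffding's lemma and typicality, $(g_t)_{t\le s}$ is sub-Gaussian with variance proxy asymptotic to $1/\ell$, and its mean tends to zero as $N\to\infty$. Its dimension does not depend on $N$, so
$$
\limsup_{N\to\infty}\frac1\ell\log\mathbb P\Big(\frac12\sum_t|g_t|^2\ge A\Big)\le-A.\tag{16}
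$$

Let $\mathcal G$ be the event that $|g_0|\le L/3$ and that the following hold at the times $t<s$ at which the path is separated.

1. $|w_t|\le2\sqrt N$ and $|v_t|\le5a^{1.8}\sqrt N$.
2. The numbers $|G_t|$, $a|g_{t+1}|$, $|q(y_t-\bar y_t,h_t)|$, $|m_\mu(y_t-\bar y_t)|$ for $\mu\in J$, and $|q(h_{t+1}-\bar h_{t+1},h_{t'})|$ for $t'\le t$, are at most $La/3$.
3. Apart from at most $L^5$ values of $t$, both $|G_t|$ and $|q(y_t-\bar y_t,h_t)|$ are at most $da/3$.

Conditions 1 and 2 maintain $|W(h_t)|\le4\sqrt N$. They fail with probability at most $e^{-cL^2\ell}$. Each exception in condition 3 has conditional probability at most $e^{-cd^2\ell}$. Hence $\mathbb P(\mathcal G^c)\le e^{-cL\ell}$.

Call step $t$ *linear* if $|\beta(h_t)|_1\le a^{0.6}$. At such a step on $\mathcal G$, we may replace $\varphi(v)$ by $\gamma v$ in (15). Note that $\gamma/r<1$. By induction, as long as all steps are linear, we have $|m(h_{t+1})|\le Ca^{0.6}$ and
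$$
|q(\bar h_{t+1},h_{t'})|\le|q(\bar y_t,h_{t'})|\le|G_t|+Ca^{1.2}\qquad(t'\le t).
$$
So the path stays separated. Moreover, $|q(h_t,y_t)|\le La$ at all these steps, and $|q(h_t,y_t)|\le da$ at all but $L^5$ of them. Projecting (15) on the patterns gives
$$
z_{t+1}=z_t^p+\tilde g_{t+1},\qquad|\tilde g_{t+1}-g_{t+1}|\le a^{1/2}.\tag{17}
$$
Put $\tilde g_0=g_0$, and let $\mathcal A=\frac12\sum_t|\tilde g_t|^2$, summed over this linear phase. Then $\sqrt{2\mathcal A}\le(\sum_t|g_t|^2)^{1/2}+a^{1/3}$.

**Claim.** *Suppose that $\mathcal G$ holds, that $\mathcal A\le1$, and that at most one coordinate reaches $1-d$ in absolute value during the linear phase. Then within $s$ steps the chain enters $\mathcal R$, or it completes $s_0$ consecutive $\omega$-quiet steps, for some $\omega$, with all earlier steps tame.*

A coordinate with $\bar z_\mu=0$ and $\max_t|\tilde g_{t,\mu}|\le1/4$ stays in $[-1/2,1/2]$, where $|z^p|\le|z|/4$. These coordinates together have norm at most $2$, and there are at most $33$ others. Apart from the one exceptional coordinate $\mu$, if it exists, the vector $z_t$ therefore has norm at most $C$.

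Suppose first that $|z_{t,\mu}|\ge2$ for some $t\le s/2$. By (17), its absolute value is at least squared at each later linear step. So a nonlinear step occurs within $C\log L$ steps. At the first such step, the other patterns contribute at most $Ca$ to $|\beta|_1$. By (15), the mean of the next state is within $\frac12La\sqrt N$ of $\varphi(\beta_\mu)\xi^\mu$, where $|\varphi(\beta_\mu)|\ge ca^{0.6}$. By condition 2, the next state lies in $\mathcal R$.

Otherwise all steps up to $s/2$ are linear and tame. At most $200L^4$ of them have $|\tilde g_{t+1}|>d/10$. Hence there are $4s_0$ consecutive steps with $|\tilde g_{t+1}|\le d/10$ and $|q(h_t,y_t)|\le da$.

In this stretch, consider a coordinate with $|z|\ge1/2$ and $||z|-1|\ge d/2$. The distance $||z|-1|$ grows by a factor of at least $3/2$ per step. Since $|z|$ does not reach $2$, it falls below $1/2$ within $C\log L$ steps. The coordinates below $1/2$ stay there, and their joint norm is below $d/2$ after $C\log L$ more steps.

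If the exceptional coordinate stays within $d/2$ of $\{\pm1\}$ during the first $2s_0$ steps of the stretch, its sign is constant after one step. The second block of $s_0$ steps is then $\omega$-quiet for some nonzero $\omega\in\Omega$. In all other cases the last block is $0$-quiet. This proves the claim.

**Probabilities.** Consider a coordinate with $\bar z_\mu=0$. Its absolute value is bounded by the solution of $\psi_0=|\tilde g_{0,\mu}|$, $\psi_{t+1}=\psi_t^p+|\tilde g_{t+1,\mu}|$. By (3), it needs action at least $\kappa-Cd$ to reach $1-d$. Recall that $1/32\le\kappa\le1/2$. On $\mathcal G$ we obtain the following.

- If $\bar z=0$ and $\mathcal A<\kappa-Cd$, no high state occurs.
- The claim applies if $\bar z=0$ and $\mathcal A\le\kappa+1/64$. It also applies for any $\bar z$ if $\mathcal A\le1/64$.
- If $\mathcal A\le d^2/200$, then $|\bar z|\le1-2d$ leads to no high state, while $|\bar z|=1+2d$ leads to $\mathcal R$.

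Inequality (16) bounds the probability that these conditions on $\mathcal A$ fail.

Patterns that are never condensed along a path do not affect whether its steps are tame or quiet, or whether its states are high or in $\mathcal R$. Summing Lemma 1 over paths and over $J$ therefore transfers the bounds to the true model, averaged over the patterns, at a polynomial cost. Markov's inequality and a union bound over $\omega$ give them w.h.p. for fixed patterns. Finally, (4) removes the paths that meet $\mathcal B$ before the quiet stretch ends. ∎

## E Proof of Lemma 5

Fix a small $\varepsilon>0$, condition on $\xi^1$, and take $J=\{1\}$. Let $\mathcal P$ be the set of paths with the following two properties. The path ends at the first time that $|m_1|\ge a^{5/8}$, and this time lies in $[s_0,s]$. Its first $s_0$ steps satisfy $|z_1(h_t)|\le d$, $|q(h_t,y_t)|\le da$ and $|z_1(y_t)|\le L$.

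Let $Z$ be the $P_0$-probability of following a path in $\mathcal P$ on which no other pattern is condensed. By (4), it suffices to prove that $Z\ge e^{-(\kappa+4\varepsilon)\ell}$ w.h.p.

**The mean.** Choose a path $\psi_0,\dots,\psi_k$ in (3) with $\psi_k>1$ and action at most $\kappa+\varepsilon$. Consider a step of the reference model with $z_t$ bounded, before $\mathcal G$ has failed. The signs $\xi_i^1h_{t+1,i}$ are conditionally independent, and their means have mean square $o(1)$. Tilt their law by $\exp(a\lambda\,\xi^1\cdot h_{t+1})$, where $\lambda$ is a fixed number. The law of large numbers under the tilt shows that $g_{t+1}=\lambda+o(1)$ has conditional probability at least $e^{-(\lambda^2/2+o(1))\ell}$.

After the first $s_0$ steps, prescribe in this way the values $\psi_0,\ \psi_1-\psi_0^p,\ \dots,\ \psi_k-\psi_{k-1}^p$. At all other times require $|g_t|\le d/20$ and the two bounds in condition 3. These requirements have conditional probability tending to one. On $\mathcal G$, (17) shows that the first $s_0$ steps satisfy the conditions of $\mathcal P$, and that $z_t$ then reaches $\psi_k+o(1)$. As in Appendix D, the path goes on to $\mathcal R$. Subtracting $\mathbb P(\mathcal G^c)$ and applying Lemma 1 gives $\mathbb EZ\ge e^{-(\kappa+3\varepsilon)\ell}$.

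**Revealing the patterns.** Let $Z_j=\mathbb E[Z\mid\xi^1,\dots,\xi^j]$. Define $Z_j^-$ in the same way, but omit pattern $j$ from the field and from the condensation constraint. Its terms define a probability measure $\langle\cdot\rangle_j$ on a path together with the patterns $\xi^{j+1},\dots,\xi^M$. This measure depends only on $\xi^1,\dots,\xi^{j-1}$.

With the ratio $R$ of Appendix A, we have $Z_j=Z_j^-\langle R\rangle_j$ and $Z_{j-1}=Z_j^-\,\mathbb E_j\langle R\rangle_j$, where $\mathbb E_j$ averages over $\xi^j$. Write $Z_j/Z_{j-1}=1+D_j$. Then $\mathbb E_jD_j=0$. By (10), $\mathbb E_jD_j^4=O_\alpha(N^2/M^2)$ and
$$
\mathbb E_jD_j^2=\frac1M\Big\langle\sum_{t,t'}\lambda_t^\top\Sigma(h_t,h'_{t'})\lambda'_{t'}\Big\rangle_j+O_\alpha\big((N/M)^{3/2}\big).\tag{18}
$$
Primes refer to a second independent sample, and $t,t'$ run over the steps of the two paths. The vector $\lambda_t=\nabla_u\log K(y_t\mid u)$ is evaluated at the field at $h_t$ without pattern $j$.

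Call the two samples *decoupled* if $|q(h_t,h'_{t'})|\le La$ and $|q(h_t,\lambda'_{t'})|\le La$ for all such $t,t'$. By (9), the sum in (18) is then at most $Cs^2L^3a^3N$. It is always at most $Cs^2N$. We claim that
$$
\mathbb E\big[(Z_j^-)^2\,\langle1\{\text{not decoupled}\}\rangle_j\big]\le e^{-cL\ell}.\tag{19}
$$

The left side is a probability for two runs that share the patterns before $j$ and use independent patterns after $j$. Condition on all patterns, the first run, and the second run up to $h'_{t'}$. The entries of $\lambda'_{t'}$ are then independent and bounded. They are centered, being derivatives of log-likelihoods. Hoeffding's inequality handles the condition on $q(h_t,\lambda'_{t'})$.

For the other condition, replace the patterns one at a time as in Appendix A. This yields two reference runs whose Gaussian fields have cross-covariance $\rho\Sigma$ for some $\rho\in[0,1]$. Perform the runs one after the other, stopping each when $|m_1|\ge a^{5/8}$. The one-step decomposition of Appendix D applies to their at most $2s$ inputs, since it uses only upper bounds on the off-diagonal blocks.

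Outside an event of probability $e^{-cL\ell}$, conditions 1 and 2 hold, and the second initial state is separated from the inputs of the first run. All inputs have $|m_1|<a^{5/8}$, so a linear step preserves separation from all earlier inputs. A nonlinear step ends the run. This proves (19).

**Conclusion.** By Markov's inequality and a union bound, w.h.p. the random variable in (19) is at most $e^{-cL\ell/2}$ for all $j$. Stop before the first $j$ for which this fails or $Z_{j-1}<e^{-\ell}$. Both conditions are determined by the patterns before $j$. Until then, $Z_j^-\ge e^{-\ell}/2$, so samples that are not decoupled have exponentially small weight. Hence
$$
\sum_j\mathbb E_jD_j^2\le Cs^2L^3a^3N=o(\ell),\qquad\sum_j\mathbb E_jD_j^4=O_\alpha(N^2/M)\to0 .
$$
By Doob's inequality, w.h.p. all partial sums of $D_j$ and of $D_j^2-\mathbb E_jD_j^2$ are at most $N^{2/3}$ in absolute value. Also w.h.p. every $|D_j|\le1/2$, so that $\log(1+D_j)\ge D_j-D_j^2$. Thus $\log Z_j\ge\log Z_1-o(\ell)$ up to the stopping time. Since $\kappa+3\varepsilon<1$, w.h.p. the process is never stopped, and $Z=Z_M\ge e^{-(\kappa+4\varepsilon)\ell}$. ∎

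## F Proofs of Proposition 1 and Corollary 1

We may assume that $\varepsilon$ is small, and in particular that $\varepsilon<c_0/2$. Fix patterns for which the conclusions of Lemmas 1–5 hold.

**Lower bound on the lifetime.** Apply the Markov property at time $t-s_0$, together with (5) and Lemma 4(a). The probability that $t$ is a $0$-renewal followed by a stall, or by a high state within $s$ steps, is at most $e^{-(\kappa-o(1))\ell}$. So w.h.p. this happens for no $t\le e^{(\kappa-\varepsilon)\ell}$.

By Lemma 4(c), w.h.p. the window $[0,s]$ also has no stall and no high state. Any window of this kind contains a later renewal. That renewal is a $0$-renewal, because the other renewals require high states. Induction proves (i).

**Escape from a renewal.** Let $f(x)$ be the probability that $\tau\le s$ when $h_0=x$, and put $F=(K_0T)^{s_0}f$. Lemma 5 gives $\pi_0(F)\ge e^{-(\kappa+o(1))\ell}$. Lemma 4(a) and (5) give $\max F\le e^{-(\kappa-o(1))\ell}$. Therefore $A_0=\{F\ge\pi_0(F)/2\}$ satisfies $\pi_0(A_0)\ge e^{-o(\ell)}$.

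For $\omega\ne0$, let $A_\omega=\{f\ge1/2\}$. Lemma 4(b) gives $\pi_{(1+2d)\omega}(A_\omega)\ge1/2$. By the Cauchy–Schwarz inequality, $\pi_\omega(A_\omega)\ge\frac14e^{-Cd^2\ell}$.

Call $x$ *$\omega$-ready* if $(K_\omega T)^{s_0}1(x)\ge e^{-\varepsilon'\ell}$. Choose $\varepsilon'>0$ small compared with $\varepsilon$, and apply (6) to $A_\omega$. From an $\omega$-ready state, the chain reaches $\mathcal R$ within $3s$ steps with probability at least $e^{-(\kappa+\varepsilon/2)\ell}$ if $\omega=0$, and at least $e^{-\varepsilon\ell/2}$ otherwise. At most $3s$ times $t<\tau$ satisfy $\tau\le t+3s$. Hence the expected numbers of visits to these two kinds of ready states before $\tau$ are at most $3se^{(\kappa+\varepsilon/2)\ell}$ and $3se^{\varepsilon\ell/2}$.

**Upper bound on the lifetime.** Let $H=\lfloor e^{(\kappa+\varepsilon)\ell}\rfloor$. Among time $0$ and the renewal times, let $t^*$ be the first at which the chain stalls. Then $\hat\tau=\min(H,\tau,t^*+s)$ is a stopping time. Every $t<\hat\tau$ comes fewer than $s$ steps after time $0$ or a renewal.

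Let $V_0$, $V_1$ and $V$ be the expected numbers of $0$-renewals, other renewals, and high states before $\hat\tau$. Split the renewals according to whether the state $s_0$ steps earlier was ready. For a renewal with $\omega\ne0$, that state is high. This gives
$$
V_0\le e^{-\varepsilon'\ell}H+3se^{(\kappa+\varepsilon/2)\ell},\qquad V_1\le e^{-\varepsilon'\ell}V+3se^{\varepsilon\ell/2}.
$$
By (5) and Lemma 4(a), we also have
$$
V\le s\big(1+V_1+He^{-(\kappa-o(1))\ell}\big).
$$
It follows that $V,V_1\le e^{(\varepsilon+o(1))\ell}$. Hence $\mathbb E\hat\tau/H\le s(1+V_0+V_1)/H\to0$, and $\hat\tau<H$ w.h.p.

By Lemma 4(c), w.h.p. $t^*\ne0$. By (5) and Lemma 4(a,b), the probability of a stall at a renewal before $\hat\tau$ is at most
$$
He^{-(\kappa+c_0-o(1))\ell}+Ve^{-(c_0-o(1))\ell}\to0 .
$$
Thus w.h.p. $\hat\tau=\tau<H$.

**Capture.** Let $\mathcal R_\mu$ be the set of states satisfying the two inequalities in (ii). Suppose that $x\in\mathcal R_\mu$, or that $x\in\mathcal R$ with leading index $\mu$. Then $|\beta_\mu(x)|\ge a^{-1/8}$. The contribution $b'$ of the other condensed patterns to the field satisfies
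$$
\frac{|b'|^2}{N\beta_\mu(x)^2}\le\frac{C\max_{\nu\ne\mu}|m_\nu(x)|^{2p-2}}{m_\mu(x)^{2p}}+o(1)\le C\varepsilon^4+o(1).
$$
By Lemma 1, $|\tilde u(x)|_1\le CN$. So outside a fraction $C\varepsilon^4+o(1)$ of the sites, $u_i(x)$ has the sign of $\beta_\mu(x)\xi_i^\mu$ and absolute value at least $|\beta_\mu(x)|/3$.

The mean of the next state is therefore within $\varepsilon N/2$ of $\pm(1-2\eta)\xi^\mu$ in the norm $|\cdot|_1$. By Hoeffding's inequality, the next state lies in $\mathcal R_\mu$ except with probability $2Me^{-\varepsilon^2N/9}$. Hence w.h.p. the chain is in $\mathcal R_\mu$ from time $\tau+1$ until time $e^{\varepsilon^2N/10}$. This proves (ii). ∎

**Proof of Corollary 1.** Repeat the proof of (i) with $\bar a$ in place of $a$, choosing $\bar a$ so small that $\gamma\bar a^{p-1}\le\sigma$. The errors $o(1)$ now vanish as $\bar a\to0$. The only change is that the term $z^p$, in $\beta$ and in (17), is multiplied by $\gamma\bar a^{p-1}/\sigma\le1$.

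Appendix A uses only the lower bound on $\sigma$. The bounds on $K_*$ and $K_0$ in Appendix B use only upper bounds on $|\beta|_1$, so (4) and the case $\omega=0$ of (5) remain valid. In Appendix D we still have $|z_{t+1,\mu}|\le|z_{t,\mu}|^p+|\tilde g_{t+1,\mu}|$. Thus action below $\kappa-Cd$ excludes high states and produces a $0$-quiet stretch. From the uniform start, a stall or a high state therefore has probability at most $e^{-(\kappa-o(1))\bar a^2N}$. The union bound and induction used for (i) give the corollary. ∎
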